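\documentclass[11pt]{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Variation of Value Functions in the Discount Factor for Finite Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much the normalized value of a finite partially observable Markov decision process (POMDP) can oscillate as the discount factor runs through $[0,1).$ We show that its total variation can be infinite, unlike for finite Markov decision processes and finite stochastic games. In fact, for every $p\ge1$ there is a finite POMDP with rational data and $O(p)$ hidden states whose value has infinite $p$-variation. With more hidden states, this happens even when there are no observations at all. On the other hand, the value of a POMDP with $m$ hidden states changes by $\varepsilon$ only $O(\varepsilon^{-m})$ times, uniformly in the action sets and transition probabilities. As a result, the $p$-variation is finite for all $p>m,$ and this threshold is optimal up to an absolute constant factor.
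\end{abstract}

\section{Introduction}

This paper concerns the value function $V_\alpha$ of a discounted problem as a function of the discount factor $\alpha.$ For finite Markov decision processes (MDPs), Feinberg and He \cite[Theorem 4.3]{FH} proved Lipschitz estimates that transfer the solution for one discount factor to nearby ones, and they asked which of their results survive for infinite state and action sets. For the normalized value $W_\alpha:=(1-\alpha)V_\alpha,$ their Lipschitz constant is of order $(1-\alpha)^{-1},$ which is not integrable. So it does not tell how far $W_\alpha$ can travel over the whole interval $[0,1).$ We answer this question for finite partially observable MDPs (POMDPs), which are equivalent to MDPs on a continuum of belief states.

For finite MDPs, $W_\alpha$ is bounded and piecewise rational, and for finite zero-sum stochastic games it is bounded and semialgebraic \cite{BK}. In both cases it has bounded variation. This property underlies the existence theorem for the uniform value of Mertens and Neyman \cite{MN} and its extension in \cite{BGV}. It fails for games with compact action sets \cite{Vig} and for games with hidden states \cite{Zil}, where $W_\alpha$ may have no limit as $\alpha\to1.$ Those examples need two players. For finite POMDPs the limit exists by a theorem of Rosenberg, Solan, and Vieille \cite{RSV}; see also \cite{Ren,CSZ}. However, no algorithm approximates this limit \cite{MHC}, so no rate of convergence can be computed from the data. To our knowledge, it has not been determined before whether the variation is bounded for finite POMDPs.

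The main result, Theorem~\ref{main}, states that it need not be. Moreover, there is no $p$ such that all finite POMDPs have finite $p$-variation, even among models without observations. Theorem~\ref{upper} provides the opposite bound: with $m$ hidden states, the value changes by $\varepsilon$ only $O(\varepsilon^{-m})$ times. Together they show that the critical exponent of variation grows linearly in $m$ (Corollary~\ref{index}). Theorem~\ref{upper} also makes the convergence in \cite{RSV} quantitative, in the way fluctuation bounds do for ergodic theorems \cite{JKRW}. By Corollary~\ref{grid}, the solutions at polynomially many (in $1/\varepsilon$) discount factors determine the value within $\varepsilon$ for all discount factors and all initial distributions.

Section~\ref{secp} contains definitions, and Section~\ref{secu} proves the upper bounds. Section~\ref{secc} constructs the examples, and Section~\ref{sece} estimates their values. Several ingredients come from earlier work. The proof of Lemma~\ref{record} is a comparison argument in the spirit of \cite{SV}, and the use of compactness of the belief space follows \cite{Ren}. Testing equality of two counters by comparing probabilities of rare events is an idea of Freivalds \cite{Fr}, used later in \cite{CL,MHC}. Turning binary digits into a probability is due to Rabin \cite{Rab}. A hidden risk that decays geometrically while the decision maker waits is used in \cite{Zil}.

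\section{Definitions and Preliminary Results}\label{secp}

A \textbf{POMDP} is defined by a finite set $\Y$ of observable states, a set $\Z$ of $m$ \textbf{hidden states}, finite nonempty action sets $A_y,$ $y\in\Y,$ one-step rewards $r(y,z,a),$ and transition probabilities $P(y',z'|y,z,a).$ A policy chooses the action $a_t,$ possibly at random, on the basis of the observed history $y_0,a_0,\ldots,a_{t-1},y_t.$ Hidden states and rewards are not observed.

If $A_y,$ $r,$ and $P$ do not depend on $y,$ then $y$ is just the latest observation, and we have the usual POMDP with $m$ states. We set $\nu:=1$ in this case, and $\nu:=\abs{\Y}$ otherwise. A POMDP with $\abs{\Y}=1$ is called an \textbf{unobservable MDP}.

Let $\Delta(\Z)$ be the set of probability distributions on $\Z,$ and let $\X:=\Y\times\Delta(\Z).$ For $x=(y,\mu)\in\X$ and $\alpha\in[0,1),$ the \textbf{value} and the \textbf{normalized value} are
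\[V_\alpha(x):=\sup_\pi\E_x^\pi\sum_{t=0}^\infty\alpha^tr(y_t,z_t,a_t),\qquad W_\alpha(x):=(1-\alpha)V_\alpha(x),\]
where $y_0=y$ and $z_0$ has distribution $\mu.$ We denote by $\norm{\cdot}$ the supremum norm on $\X.$

For $\varepsilon>0,$ the \textbf{number of $\varepsilon$-fluctuations} $N_x(\varepsilon)$ is the supremum of all $n$ for which there are points
\begin{equation}\label{points}
0\le\alpha_1<\beta_1\le\alpha_2<\beta_2\le\cdots\le\alpha_n<\beta_n<1
\end{equation}
with $\abs{W_{\beta_k}(x)-W_{\alpha_k}(x)}\ge\varepsilon$ for all $k.$ For $p\ge1,$ the \textbf{$p$-variation} $\Var_p(x)$ is the supremum of $\sum_k\abs{W_{\beta_k}(x)-W_{\alpha_k}(x)}^p$ over all $n$ and all points \eqref{points}. Thus $\Var_1(x)$ is the total variation, and $\Var_p(x)\ge\varepsilon^pN_x(\varepsilon).$ An increasing affine change of rewards acts in the same way on $W_\alpha,$ so we may assume that rewards belong to $[0,1]$ when this is convenient.

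A POMDP is equivalent to an MDP on $\X$ \cite{As,So}. Let $\bar r(x,a)$ be the expected one-step reward, and let $Q(\cdot|x,a)$ be the finitely supported distribution of the next observable state together with the posterior distribution of the next hidden state. For bounded $u:\X\to\R$ and $x=(y,\mu),$ let
\[\Psi(u)(x):=\max_{a\in A_y}\Big[\bar r(x,a)+\sum_{x'}Q(x'|x,a)u(x')\Big].\]
The operator $\Psi$ is monotone and convex, and $\Psi(u+c)=\Psi(u)+c$ for $c\in\R.$ The following lemma collects standard facts.

\begin{lem}\label{basic}
\begin{enumerate}[(a)]
\item $V_\alpha=\Psi(\alpha V_\alpha).$ If $u$ is bounded and $u\le\Psi(\alpha u),$ then $u\le V_\alpha.$
\item If rewards belong to $[0,1],$ then $0\le W_\alpha\le1,$ the mapping $\alpha\mapsto W_\alpha$ is continuous in norm, and $\abs{W_\alpha(y,\mu)-W_\alpha(y,\mu')}\le\frac12\sum_z\abs{\mu(z)-\mu'(z)}.$
\end{enumerate}
\end{lem}
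\begin{proof}
The equality in (a) is the optimality equation, and the inequality follows by iterating the monotone contraction $u\mapsto\Psi(\alpha u).$ The normalized reward of each policy is linear in $\mu$ with coefficients in $[0,1].$ When $\alpha$ is replaced with $\beta,$ it changes by at most $\sum_t\abs{(1-\alpha)\alpha^t-(1-\beta)\beta^t}.$ Taking suprema over policies gives (b).
\end{proof}

We also use the following elementary observation.

\begin{lem}\label{geom}
Suppose that attempts are made one after another during some random period, and that each attempt ends the period with conditional probability at least $\lambda>0$ given the past. Then the expected number of attempts is at most $1/\lambda,$ and the expected number of attempts that do not end the period is at most $1/\lambda-1.$
\end{lem}
\begin{proof}
The probabilities that these numbers are at least $k$ do not exceed $(1-\lambda)^{k-1}$ and $(1-\lambda)^k,$ respectively. It remains to sum over $k\ge1.$
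\end{proof}

\section{Upper Bounds on Fluctuations of Value Functions}\label{secu}

In this section rewards belong to $[0,1].$ The following lemma shows that a state, at which the value falls the most between two discount factors, starts this fall from the lowest value it has had so far.

\begin{lem}\label{record}
Let $0\le\alpha<\beta<1,$ and let $W_\alpha-W_\beta$ attain its maximum $\delta\ge0$ at $x^*\in\X.$ Then $W_\theta(x^*)\ge W_\alpha(x^*)$ for all $\theta\in[0,\alpha].$
\end{lem}
\begin{proof}
By continuity, it is sufficient to consider $0<\theta<\alpha.$ Let
\[S:=\frac{\theta}{1-\theta},\quad T:=\frac{\alpha}{1-\alpha},\quad U:=\frac{\beta}{1-\beta},\quad\kappa:=\frac{T-S}{U-T}>0,\quad f:=W_\alpha-W_\beta.\]
The optimality equations read $\Psi(TW_\alpha)=TW_\alpha+W_\alpha$ and $\Psi(UW_\beta)=UW_\beta+W_\beta.$ Let
\[g:=(1+\kappa)TW_\alpha-\kappa UW_\beta=SW_\alpha+\kappa Uf.\]
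Since $TW_\alpha$ is a convex combination of $g$ and $UW_\beta,$ convexity of $\Psi$ implies
\[\Psi(g)\ge(1+\kappa)\Psi(TW_\alpha)-\kappa\Psi(UW_\beta)=g+W_\alpha+\kappa f.\]
Let $u:=W_\alpha+\kappa f-\kappa(U/S-1)(\delta-f).$ Then $u\le W_\alpha+\kappa f,$ and $Su=g-\kappa(U-S)\delta$ differs from $g$ by a constant. Therefore $\Psi(Su)\ge Su+u.$ Since $S=\theta(1+S),$ Lemma~\ref{basic}(a) gives $(1+S)u\le V_\theta,$ that is, $u\le W_\theta.$ Finally, $u(x^*)=W_\alpha(x^*)+\kappa\delta.$
\end{proof}

The following theorem bounds the number of fluctuations independently of the action sets and transition probabilities.

\begin{thm}\label{upper}
For every POMDP with $m$ hidden states and every $x\in\X,$
\begin{enumerate}[(a)]
\item $N_x(\varepsilon)\le\nu(17/\varepsilon)^m$ for all $\varepsilon\in(0,1];$
\item $\Var_p(x)\le17^p\nu^{p/m}\sum_{k=1}^\infty k^{-p/m}<\infty$ for all $p>m.$
\end{enumerate}
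\end{thm}
\begin{proof}
In the $\ell_1$ norm, $\Delta(\Z)$ is contained in an $(m-1)$-dimensional ball of radius $2.$ By comparing volumes, a maximal $\delta$-separated subset of $\Delta(\Z)$ has at most $(1+4/\delta)^{m-1}$ points. Hence, by Lemma~\ref{basic}(b), $\X$ can be partitioned into at most
\[M(\delta):=\nu(1+4/\delta)^{m-1}\]
cells, on each of which every function $W_\alpha$ varies by at most $\delta.$ Here we use that $W_\alpha$ does not depend on $y$ if $\nu=1.$

Let $D(\varepsilon)$ be the supremum of all $n$ for which there are points \eqref{points} with $\max_{\X}(W_{\alpha_k}-W_{\beta_k})\ge\varepsilon$ for all $k.$ Let the $k$-th maximum be attained at $x_k,$ and let $c_k:=W_{\beta_k}(x_k)\in[0,1-\varepsilon].$ Take $\delta=\varepsilon/2.$ If $j<k$ and $x_j,x_k$ belong to the same cell, then
\[c_k\le W_{\alpha_k}(x_k)-\varepsilon\le W_{\beta_j}(x_k)-\varepsilon\le c_j-\varepsilon/2,\]
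where the second inequality is by Lemma~\ref{record}. So each cell contains $x_k$ for at most $2/\varepsilon$ indices $k,$ and $D(\varepsilon)\le2M(\varepsilon/2)/\varepsilon.$

Suppose now that $W_{\beta_k}(x)-W_{\alpha_k}(x)\ge\varepsilon$ for $k=1,\ldots,n.$ Let $g_k:=W_{\beta_k}(x)-W_{\alpha_{k+1}}(x).$ Then $\sum_{k<n}g_k\ge n\varepsilon-1.$ By continuity, $[\beta_k,\alpha_{k+1}]$ contains at least $2g_k/\varepsilon-1$ nonoverlapping intervals on each of which the value at $x$ falls by $\varepsilon/2.$ Summation gives $D(\varepsilon/2)\ge n-2/\varepsilon.$ Counting falls and rises separately, we obtain
\[N_x(\varepsilon)\le D(\varepsilon)+D(\varepsilon/2)+2/\varepsilon\le8M(\varepsilon/4)/\varepsilon\le\nu(17/\varepsilon)^m.\]
This proves (a). By (a), the $k$-th largest of the numbers $\abs{W_{\beta_i}(x)-W_{\alpha_i}(x)}$ is at most $17(\nu/k)^{1/m}$ for any points \eqref{points}, which implies (b).
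\end{proof}

The following corollary deals with all initial states simultaneously. In particular, it implies that $W_\alpha$ converges uniformly as $\alpha\to1.$

\begin{cor}\label{grid}
For each $\varepsilon\in(0,1]$ there are $n\le\nu^2(34/\varepsilon)^{2m-1}$ and $0=\theta_0<\cdots<\theta_n<\theta_{n+1}=1$ such that $\norm{W_\alpha-W_{\theta_k}}\le\varepsilon$ for all $\alpha\in[\theta_k,\theta_{k+1})$ and $k=0,\ldots,n.$
\end{cor}
\begin{proof}
Let $\theta_{k+1}$ be the first $\alpha>\theta_k$ with $\norm{W_\alpha-W_{\theta_k}}=\varepsilon,$ or $1$ if there is none. Choose one point in each cell for $\delta=\varepsilon/4.$ If $\theta_{k+1}<1,$ then the value at one of these points changes by at least $\varepsilon/2$ between $\theta_k$ and $\theta_{k+1}.$ By Theorem~\ref{upper}(a), this happens at most $M(\varepsilon/4)\,\nu(34/\varepsilon)^m$ times.
\end{proof}

\begin{rem}
The proof of the inequality $N_x(\varepsilon)\le8M(\varepsilon/4)/\varepsilon$ applies to any MDP with rewards in $[0,1],$ a compact metric state space, arbitrary action sets, and equicontinuous functions $W_\alpha,$ for which Lemma~\ref{basic}(a) holds. In this case $M(\delta)$ is the smallest number of cells on which every $W_\alpha$ varies by at most $\delta.$
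\end{rem}

\section{Value Functions of Unbounded Variation}\label{secc}

The following theorem is the main result. For $p=1$ it gives infinite total variation.

\begin{thm}\label{main}
There is an absolute constant $C_0$ such that, for every $p\ge1,$ there exist
\begin{enumerate}[(a)]
\item a POMDP with at most $C_0p$ hidden states, and
\item an unobservable MDP,
\end{enumerate}
each with rational data and an initial state $x_0\in\X$ with rational probabilities, for which
\[\lim_{\varepsilon\to0}\varepsilon^pN_{x_0}(\varepsilon)=\infty,\qquad\text{and therefore}\qquad\Var_p(x_0)=\infty.\]
\end{thm}

\begin{cor}\label{index}
Let $p^*(m)$ be the infimum of all $p\ge1$ such that $\Var_p(x)<\infty$ for all POMDPs with at most $m$ hidden states and all $x.$ Then $m/C_0\le p^*(m)\le m.$
\end{cor}
\begin{proof}
This follows from Theorems~\ref{upper}(b) and \ref{main}(a), since a bounded function with finite $p$-variation has finite $p'$-variation for all $p'>p.$
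\end{proof}

Let us describe the idea. The decision maker first types a word $\sigma$ until it is accepted, which takes about $\Lambda(\sigma)$ attempts. The word is then encoded in the distribution of a few hidden bits, and a small profit becomes available. Production breaks down from time to time, and it remains profitable only if it is repaired with parts of the same word. Such repairs stop the process forever after about $\Lambda(\sigma)$ breakdowns. So $\sigma$ is useful only when $\log(1-\alpha)^{-1}$ is in a narrow window next to $\log\Lambda(\sigma).$ To get many separated windows with the same profit, we need long words, and long words take a long time to be accepted. For this reason repairs are arranged in $K$ stages, where each stage is reached so rarely that the time spent there is negligible.

Fix an integer $K\ge3.$ Constants in $O(\cdot)$ may depend on $K.$

\subsection{Words and tests}

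We use the letters $\mathtt a,\mathtt b,\mathtt c,\#,\$,$ and denote the length of a word $\sigma$ by $\abs\sigma.$ For $n\ge1,$ the words $\mathtt a^n\mathtt b$ and $\mathtt a^n\mathtt c$ are called a \textbf{plain unit} and a \textbf{marked unit}, respectively, of \textbf{weight} $3^{-n}.$ A \textbf{block} consists of one or more plain units, then at most one marked unit, and then $\#.$

For $j=1,\ldots,K,$ a \textbf{$j$-word} has the form $B_0B_1\cdots B_l\$,$ where $l\ge1,$ the $B_i$ are blocks, $B_0$ has exactly one unit, and marked units are allowed only if $j=K.$ The index $j$ is regarded as a part of the word. A \textbf{$0$-word} is a concatenation $\sigma_1\cdots\sigma_K,$ where $\sigma_j$ is a $j$-word. For each $j=0,\ldots,K,$ the set of $j$-words is recognized by a deterministic finite automaton, and no $j$-word is a proper prefix of another one.

Let $\sigma$ be a $j$-word with $j\ge1.$ Let $\rho_1,\ldots,\rho_L$ be the weights of its consecutive units, and let $\rho(\sigma):=\rho_1.$ Let $u_i$ be the number of units in $B_i,$ and let the \textbf{digit} $d_i\in\{0,1\}$ be the number of marked ones. Let $E_i$ be the product of $1-\rho_t$ over all units of $B_i,$ and let $F_i$ be the same product over its plain units. Define
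\begin{align}
s_0(\sigma)&:=\prod_{t=1}^{L-1}(1-\rho_t\rho_{t+1})\cdot\prod_{i=1}^l\frac{E_{i-1}^6+F_i^2}{2}\cdot\frac{\rho_1^{2j}+9^{-l}}{2},\label{s0}\\
s_1(\sigma)&:=\prod_{t=1}^{L-1}\Big(1-\frac{\rho_t^2+\rho_{t+1}^2}{2}\Big)\cdot\prod_{i=1}^lE_{i-1}^3F_i\cdot\rho_1^j3^{-l}.\label{s1}
\end{align}
For a $K$-word $\sigma$ and $k=1,\ldots,K,$ consider a bit that initially equals $0$ and is replaced by $d_i$ with probability $1/2$ at the end of each block $B_i$ with $i\ge1$ and $i\equiv k\pmod K.$ Let $q_k(\sigma)$ be the probability that this bit finally equals $1.$

For a $0$-word $\sigma=\sigma_1\cdots\sigma_K,$ let $\rho(\sigma):=\rho(\sigma_1)$ and $q_k(\sigma):=q_k(\sigma_K).$ For $J=0,1,$ let $s_J(\sigma)$ be $2^{-\abs\sigma}\prod_js_J(\sigma_j)$ multiplied by $K-1$ further factors. These have the same form as the factors of the first product in \eqref{s0} or \eqref{s1}, respectively, and they correspond to the last unit of $\sigma_j$ and the first unit of $\sigma_{j+1},$ $j<K.$ For all words, let
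\[s:=\frac{s_0+s_1}{2},\qquad e:=\frac{s_0-s_1}{s_0+s_1}.\]
For a $j$-word $\sigma$ with $j\ge1,$ let $\lambda(\sigma):=2^{-\abs\sigma}s(\sigma).$ For a $0$-word, let $\Lambda(\sigma_1\cdots\sigma_K):=\prod_j\lambda(\sigma_j)^{-1}.$

A $j$-word with $j\ge1$ is \textbf{correct of order $n$} if all its units have weight $3^{-n},$ $l=jn,$ and $B_i$ has exactly $3u_{i-1}$ plain units for $i=1,\ldots,l.$ A $0$-word is correct of order $n$ if all its $K$ parts are. In a correct $j$-word, $u_0=1$ and $u_i=3u_{i-1}+d_i.$ Hence there is exactly one correct $j$-word of order $n$ for $1\le j<K,$ and the correct $K$-words and $0$-words of order $n$ correspond to the digit sequences in $\{0,1\}^{Kn}.$

For a correct $j$-word of order $n$ with $j\ge1$ and $\rho:=3^{-n},$ we have $3^i\le u_i<3^{i+1}/2,$ and so
\begin{equation}\label{exact}
\begin{gathered}
3^{jn}\le L\le3^{jn+1},\qquad\abs\sigma=(n+1)L+jn+2,\\
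s(\sigma)=(1-\rho^2)^{L-1}(1-\rho)^{6(u_0+\cdots+u_{l-1})}\rho^{2j}.
\end{gathered}
\end{equation}
Since $\rho L\le3^{(j-1)n+1},$ it follows that
\begin{equation}\label{sizes}
n3^{jn}\le\abs\sigma\le2^{O(n)},\qquad\log_2\frac1{s(\sigma)}=O\big(3^{(j-1)n}+n\big).
\end{equation}
For a correct $0$-word of order $n,$
\begin{equation}\label{szero}
s(\sigma)=(1-\rho^2)^{K-1}/\Lambda(\sigma).
\end{equation}

The following lemma shows that $e$ detects incorrect words and that $q_1,\ldots,q_K$ distinguish between correct ones.

\begin{lem}\label{detect}
\begin{enumerate}[(a)]
\item Let $\sigma$ be a $j$-word, $0\le j\le K.$ Then $e(\sigma)=0$ if $\sigma$ is correct, and $e(\sigma)\ge\rho(\sigma)^2/10$ otherwise.
\item If $\sigma\ne\sigma'$ are correct $K$-words of order $n,$ then $\abs{q_k(\sigma)-q_k(\sigma')}\ge2^{-n}$ for some $k.$
\end{enumerate}
\end{lem}
\begin{proof}
Let $\rho:=\rho(\sigma)=3^{-n}.$ By the inequality $2vw\le v^2+w^2,$ each factor of $s_0$ is at least the corresponding factor of $s_1,$ which is positive. For correct words all these inequalities are equalities. Let $\sigma$ be incorrect. If its weights are not all equal, then the first unequal pair of consecutive weights satisfies $\abs{\rho_t-\rho_{t+1}}\ge2\rho/3.$ The ratio of the corresponding factors is at least $1+(\rho_t-\rho_{t+1})^2/2\ge1+2\rho^2/9.$ If all weights are equal and some block has a wrong number of plain units, then the ratio of its factors is $\cosh(h\ln(1-\rho))\ge1+\rho^2/2,$ where $h$ is a nonzero integer. In the remaining case $l\ne jn$ in the word or in one of its parts, and the ratio of the last factors is at least $\cosh(\ln3)=5/3.$ Thus $s_0/s_1\ge1+2\rho^2/9,$ and $e\ge\rho^2/(9+\rho^2).$ This proves (a). Statement (b) holds because $2^nq_k(\sigma)=\sum_{h=0}^{n-1}2^hd_{k+hK}$ for a correct $K$-word of order $n.$
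\end{proof}

A \textbf{test} reads a word with a deterministic finite automaton and maintains several random bits. At each letter, the bits are updated with rational probabilities depending on their current values, the letter, and the state of the automaton. Their final values determine whether the word is accepted.

\begin{lem}\label{tests}
Each of the functions $s_0,s_1,\lambda,\rho,q_k,$ on each set of $j$-words where it is defined, is the acceptance probability of a test whose number of bits is bounded by an absolute constant.
\end{lem}
\begin{proof}
See Appendix~\ref{ap}.
\end{proof}

\subsection{The model}

We now define the POMDP $\M_K.$ At each time it is in one of the \textbf{stages} $0,1,\ldots,K+1$ or in the \textbf{production stage}. It starts in stage $0,$ and it never leaves stage $K+1.$

The decision maker performs \textbf{jobs}, one after another. A job of type $j=0,\ldots,K$ consists of typing a $j$-word, one letter per step. Each type has its own copy of the alphabet, so the first action of a job determines its type. A job of the production type, called a \textbf{cycle}, consists of zero or more actions ``wait'' followed by one action ``collect''. The available actions are those which continue the current job or, if it is finished, start a new one. A job whose type differs from the current stage has no effect and earns nothing. The other jobs are called \textbf{effective}, and they act as follows.

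\begin{enumerate}[(i)]
\item In a job of type $j$ with a word $\sigma,$ a new hidden fair bit $J$ is drawn, and the test for $s_J$ is run. The job is \textbf{successful} if this test accepts, which has probability $s(\sigma).$ After an unsuccessful job the stage does not change.
\item A successful job of type $0$ leads to the production stage.
\item In a job of type $j\ge1,$ an independent test for $\lambda$ is also run. A successful job leads to stage $j+1$ if this test accepts, and to the production stage otherwise.
\item At the start of a cycle a hidden flag is raised. Each action ``wait'' lowers it with probability $1/2.$ If it is still raised at the action ``collect'', the process moves to stage $1,$ and otherwise it stays in the production stage. So a cycle of $T$ steps leads to stage $1$ with probability $2^{1-T}.$
\end{enumerate}

The hidden state also contains an index $I,$ which is initially uniform on $\{1,\ldots,K\}$ and never changes, and eleven stored bits, which are initially blank. They are written or overwritten only at the ends of successful jobs. A successful job with a word $\sigma$ stores
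\begin{itemize}
\item its bit $J$ as $J^0,$ bits $\xi_1,\xi_2,\xi_3$ with mean $\rho(\sigma),$ and bits $\eta_1,\eta_2$ with mean $q_I(\sigma),$ if its type is $0;$
\item its bit $J$ as $J',$ and bits $\xi'_1,\xi'_2$ with mean $\rho(\sigma),$ if its type is $I;$
\item bits $\eta'_1,\eta'_2$ with mean $q_I(\sigma),$ if its type is $K.$
\end{itemize}
The bits $\xi,\xi',\eta,\eta'$ are the results of further independent tests run during the job.

Rewards are zero except in effective cycles. There ``wait'' earns $-C$ and ``collect'' earns $\xi_1\xi_2-C,$ where
\[C:=\xi_1\xi_2\xi_3+10(1-2J^0)+K\big[10(1-2J')+3(\xi_1-\xi_1')(\xi_2-\xi_2')+(\eta_1-\eta_1')(\eta_2-\eta_2')\big],\]
and each of the three terms in brackets is omitted while its primed bits are blank.

The observable state consists of the stage, the type of the current job, and the states of the deterministic automata. The hidden state consists of $I,$ the stored bits, and the bits used in the current job. By Lemma~\ref{tests}, $\M_K$ has rational data and at most $C_1K$ hidden states, where $C_1$ is an absolute constant. Let $x_0$ be its initial state.

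Apart from the stage, the observable state is a function of past actions. Let $\M_K^0$ be the unobservable MDP obtained by making the whole state hidden and letting each unavailable action act as a fixed available one. Its policies correspond to the policies for $\M_K$ that ignore the stage.

Consider an observed history of $\M_K$ that ends in the production stage. Let $\sigma^0$ be the word of the successful job of type $0,$ and let $\rho:=\rho(\sigma^0).$ Let $\mathcal J\subset\{1,\ldots,K\}$ be the set of types for which there has been a successful job, and for $j\in\mathcal J$ let $\sigma^j$ be the word of the last such job. We call the history \textbf{consistent} if $\sigma^0=\sigma_1\cdots\sigma_K$ is correct and $\sigma^j=\sigma_j$ for all $j\in\mathcal J.$ The following lemma computes the rewards as the decision maker sees them.

\begin{lem}\label{reward}
Given the observed history, the expectation of $\xi_1\xi_2$ is $\rho^2.$ The expectation $\bar C$ of $C$ does not change during a cycle. It equals $\rho^3$ if the history is consistent, and it is at least $\rho^2$ otherwise.
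\end{lem}
\begin{proof}
Neither $I$ nor the tests producing $\xi,\xi',\eta,\eta'$ influence observations, and the bit $J$ of a job influences them only through the success of that job. Hence, given the history, $I$ is uniform. Given also $I,$ the stored bits are independent, the bits $\xi,\xi',\eta,\eta'$ have the stated means, and the bit $J$ of a successful job with a word $\sigma$ equals $1$ with probability $s_1(\sigma)/(s_0(\sigma)+s_1(\sigma)).$ This gives the first statement and the formula
\[\bar C=\rho^3+10e(\sigma^0)+\sum_{j\in\mathcal J}\big[10e(\sigma^j)+3(\rho(\sigma^j)-\rho)^2\big]+\mathbf 1_{\{K\in\mathcal J\}}\sum_{k=1}^K\big(q_k(\sigma^K)-q_k(\sigma^0)\big)^2.\]
All terms are nonnegative and do not change during a cycle. For a consistent history, only the first one is nonzero.

Let the history be inconsistent. If $\sigma^0$ is incorrect, then $10e(\sigma^0)\ge\rho^2$ by Lemma~\ref{detect}(a). Otherwise $\sigma^j\ne\sigma_j$ for some $j\in\mathcal J.$ If $\rho(\sigma^j)\ne\rho,$ then $3(\rho(\sigma^j)-\rho)^2\ge4\rho^2/3.$ If $\rho(\sigma^j)=\rho$ and $\sigma^j$ is incorrect, then $10e(\sigma^j)\ge\rho^2.$ In the remaining case $\sigma^j$ and $\sigma_j$ are different correct words of the same order $n.$ Then $j=K,$ and the last sum is at least $4^{-n}\ge\rho^2$ by Lemma~\ref{detect}(b).
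\end{proof}

\section{Estimation of the Value Function and Proof of the Main Theorem}\label{sece}

Throughout this section $H:=(1-\alpha)^{-1}.$ When computing expected rewards, we replace each one-step reward with its conditional expectation from Lemma~\ref{reward}. The following lemma shows that the value is small when $H$ is inside a wide gap between the numbers $\Lambda(\sigma).$

\begin{lem}\label{low}
Let $n\ge1$ and $0<\Lambda_-<\Lambda_+.$ Suppose that every correct $0$-word $\sigma$ either has order at most $n$ and $\Lambda(\sigma)\le\Lambda_-,$ or has $\Lambda(\sigma)\ge\Lambda_+.$ Then, for both $\M_K$ and $\M_K^0,$ and for all $\alpha\in[0,1),$
\[W_\alpha(x_0)\le\frac{2^{3^n}\Lambda_-}{H}+\frac{H}{\Lambda_+}.\]
\end{lem}
\begin{proof}
It is sufficient to consider an arbitrary policy for $\M_K.$ Since $\bar C\ge0,$ an effective cycle of $T$ steps, whose last step is at time $\tau,$ has total discounted reward at most $\alpha^\tau(\rho^2-T\bar C).$ A cycle that is never finished has nonpositive reward. Let us call a finished effective cycle \textbf{profitable} if $T\bar C<\rho^2.$ Let $\tau_0$ be the last time spent in stage $0,$ and let $\Gamma$ be the number of profitable cycles. The total discounted reward is zero if $\tau_0=\infty,$ and otherwise it is at most
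\begin{equation}\label{total}
\min\{\Gamma,\ \alpha^{\tau_0}H\}.
\end{equation}
By Lemma~\ref{reward}, a profitable cycle requires a consistent history and $T<1/\rho.$ In particular, $\Gamma=0$ if $\sigma^0$ is incorrect.

By \eqref{szero}, for each $t$ the probability that $\tau_0=t,$ $\sigma^0$ is correct, and $\Lambda(\sigma^0)\ge\Lambda_+$ is at most $1/\Lambda_+.$ By \eqref{total}, these events contribute at most $\sum_t\alpha^t/\Lambda_+=H/\Lambda_+$ to the normalized reward.

Let us now condition on a history up to the end of stage $0$ for which $\sigma^0=\sigma_1\cdots\sigma_K$ is correct, has order at most $n,$ and satisfies $\Lambda(\sigma^0)\le\Lambda_-.$ It remains to show that $\E\Gamma\le2^{3^n}\Lambda(\sigma^0).$ For $j=1,\ldots,K+1,$ a \textbf{$j$-period} starts whenever the production stage is entered from stage $0$ or from a stage $i\ge j,$ and it lasts until stage $j$ is entered, possibly forever. We claim that, given the history at the start of a $j$-period, the expected number of profitable cycles in it is at most
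\[\Gamma_j:=2^{3^n}\prod_{i=1}^{j-1}\lambda(\sigma_i)^{-1}.\]

A profitable cycle leads to stage $1$ with probability $2^{1-T}\ge2^{-3^n}.$ So the claim for $j=1$ follows from Lemma~\ref{geom}. Suppose it holds for some $j\le K.$ All effective cycles of a $(j+1)$-period belong to its $j$-periods. The first of these starts together with the $(j+1)$-period. Each later one follows a successful job of type $j$ that did not lead to stage $j+1,$ and it can contain profitable cycles only if the word of that job was $\sigma_j.$ A successful job with this word ends the $(j+1)$-period with probability $\lambda(\sigma_j).$ By Lemma~\ref{geom}, the expected number of $j$-periods that are first or follow such a job is at most $1+(\lambda(\sigma_j)^{-1}-1).$ By the induction assumption, each of them contributes at most $\Gamma_j$ in conditional expectation. This proves the claim for $j+1.$ There is only one $(K+1)$-period, it contains all effective cycles, and $\Gamma_{K+1}=2^{3^n}\Lambda(\sigma^0).$
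\end{proof}

The following lemma shows that each correct word yields a profit for some $H$ near $\Lambda(\sigma).$

\begin{lem}\label{high}
For all sufficiently large $n$ and every correct $0$-word $\sigma$ of order $n,$ there is $\alpha$ such that $\Lambda(\sigma)\le H\le2^{3^n}\Lambda(\sigma)$ and $W_\alpha(x_0)\ge27^{-n}/32$ for both $\M_K$ and $\M_K^0.$
\end{lem}
\begin{proof}
Let $\sigma=\sigma_1\cdots\sigma_K,$ $\Lambda:=\Lambda(\sigma),$ $\rho:=3^{-n},$ and $T:=(3^n-1)/2.$ Consider the policy that ignores observations and repeats the following \textbf{round} forever: the jobs $\sigma,\sigma_1,\ldots,\sigma_K$ of types $0,1,\ldots,K,$ followed by $\abs\sigma$ cycles of $T$ steps each. A round takes $R:=(T+2)\abs\sigma=2^{O(n)}$ steps. Let
\[G:=\big\lceil2^{3^n/4}\Lambda\big\rceil,\qquad H:=GR.\]
Then $\Lambda\le H\le2^{3^n}\Lambda$ for large $n.$ All estimates below are uniform in $\sigma$ as $n\to\infty.$

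Let us call a round \textbf{full} if all its steps are made in the production stage. We bound the expected number of rounds, among the first $G,$ that meet the other stages. For stage $0$ it is at most $1/s(\sigma)\le2\Lambda=o(G),$ by \eqref{szero}. The first $G$ rounds contain at most $H$ cycles. Each effective cycle leads to stage $j,$ before production resumes, with probability
\[\pi_j:=2^{1-T}\prod_{i=1}^{j-1}\lambda(\sigma_i),\qquad j=1,\ldots,K+1.\]
A visit to stage $j\le K$ meets on average at most $1+1/s(\sigma_j)\le2/s(\sigma_j)$ rounds. So this stage accounts for at most $2GR\pi_j/s(\sigma_j)$ rounds on average. By \eqref{sizes}, $1/s(\sigma_1)=2^{O(n)},$ and for $2\le j\le K$ and large $n,$
\[\log_2\frac{\lambda(\sigma_{j-1})}{s(\sigma_j)}\le-n3^{(j-1)n}+O\big(3^{(j-1)n}\big)\le0.\]
Hence $2GR\pi_j/s(\sigma_j)\le2^{O(n)-T}G=o(G)$ for $j=1,\ldots,K.$ Finally, stage $K+1$ is reached during the first $G$ rounds with probability at most
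\[H\pi_{K+1}=2^{1-T}H/\Lambda\le2^{O(n)+3^n/4-T}=o(1).\]
Thus, for large $n,$ on average at least $G/2$ of the first $G$ rounds are full.

Under this policy all histories ending in the production stage are consistent. For large $n,$ we have $\alpha^T\ge1-T/H\ge3/4.$ So, by Lemma~\ref{reward}, an effective cycle starting at time $\tau$ earns at least
\[\alpha^\tau(\alpha^T\rho^2-T\rho^3)\ge\alpha^\tau\rho^2/4>0.\]
If $\tau\le H,$ then $\alpha^\tau\ge(1-1/H)^H\ge1/4.$ Each full round contains $\abs\sigma$ effective cycles. Therefore
\[W_\alpha(x_0)\ge\frac1H\cdot\frac{G\abs\sigma}{2}\cdot\frac{\rho^2}{16}=\frac{\rho^2}{32(T+2)}\ge\frac{\rho^3}{32}.\qedhere\]
\end{proof}

The following lemma provides the gaps needed in Lemma~\ref{low}.

\begin{lem}\label{gaps}
Let $n$ be sufficiently large, and let $\sigma$ and $\sigma'$ be correct $0$-words of orders $n$ and $n'.$
\begin{enumerate}[(a)]
\item If $n'<n,$ then $\Lambda(\sigma')<\Lambda(\sigma).$ If $n'>n,$ then $\Lambda(\sigma')>\Lambda(\sigma).$
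\item If $n'=n,$ and the digit sequences first differ at position $i,$ where $d_i=0$ and $d_i'=1,$ then $\log_2\Lambda(\sigma')-\log_2\Lambda(\sigma)\ge3^{Kn-i}.$
\end{enumerate}
\end{lem}
\begin{proof}
By definition, $\log_2\Lambda(\sigma)=\sum_j\big(\abs{\sigma_j}-\log_2s(\sigma_j)\big).$ By \eqref{exact} and \eqref{sizes}, this number belongs to $[n3^{Kn},4n3^{Kn}]$ for large $n.$ These intervals are disjoint because $3^K>4,$ and there are finitely many correct words of each order. This proves (a).

In (b) only the $K$-th parts differ. Their block sizes satisfy $u_t'=u_t$ for $t<i,$ $u_i'-u_i=1,$ and $u'_{t+1}-u_{t+1}\ge3(u_t'-u_t)-1.$ By induction, $u_t'-u_t\ge(3^{t-i}+1)/2$ for $t\ge i.$ So \eqref{exact} gives $s(\sigma_K')\le s(\sigma_K)$ and $\abs{\sigma_K'}-\abs{\sigma_K}\ge(n+1)3^{Kn-i}/2\ge3^{Kn-i}.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $K:=\lceil5p\rceil+2\le8p.$ Then $\M_K$ has at most $8C_1p$ hidden states. The following argument applies to both $\M_K$ and $\M_K^0.$

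Let $n$ be large. Divide the correct $0$-words of order $n$ into $2^{(K-2)n}$ groups according to their first $(K-2)n$ digits, and number the groups in lexicographic order. Let $\Lambda_k$ be the largest value of $\Lambda$ in the $k$-th group. By Lemma~\ref{gaps}(b), all words in later groups have $\Lambda\ge2^{9^n}\Lambda_k.$ In view of Lemma~\ref{gaps}(a), for every $k<2^{(K-2)n}$ the assumption of Lemma~\ref{low} holds with $\Lambda_-=\Lambda_k$ and $\Lambda_+=2^{9^n}\Lambda_k.$ Define $\beta_k$ by $(1-\beta_k)^{-1}=2^{9^n/2}\Lambda_k.$ Then
\[W_{\beta_k}(x_0)\le\big(2^{3^n}+1\big)2^{-9^n/2}\le27^{-n}/64.\]
By Lemma~\ref{high}, there are $\alpha_k$ with $\Lambda_k\le(1-\alpha_k)^{-1}\le2^{3^n}\Lambda_k$ and $W_{\alpha_k}(x_0)\ge27^{-n}/32.$ These bounds give $\alpha_k<\beta_k<\alpha_{k+1}.$ Hence
\[N_{x_0}(27^{-n}/64)\ge2^{(K-2)n}-1\ge32^{pn}-1.\]
For $27^{-n-1}/64<\varepsilon\le27^{-n}/64$ we obtain
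\[\varepsilon^pN_{x_0}(\varepsilon)\ge\frac{32^{pn}-1}{(64\cdot27^{n+1})^p},\]
and the right-hand side tends to infinity as $n\to\infty.$
\end{proof}

\section{Conclusion}
The normalized value of a finite POMDP need not have bounded variation in the discount factor, although it converges as the discount factor tends to $1.$ What always holds is a polynomial bound on the number of its $\varepsilon$-fluctuations, and the degree of this bound has to grow linearly with the number of hidden states. We have not determined the exact value of $p^*(m)$ or the smallest $m$ for which infinite total variation occurs. Our examples also use in an essential way that rewards are not observed, and it would be interesting to know whether the variation is bounded when they are.

\appendix
\section{Proof of Lemma~\ref{tests}}\label{ap}
The basic experiment raises a flag, lets it survive each of certain letters independently with a fixed rational probability, and succeeds if the flag is still raised at the end. Surviving each letter $\mathtt a$ of the $t$-th unit with probability $1/3$ gives the success probability $\rho_t.$ Surviving each $\mathtt a$ of the first unit with probability $3^{-j}$ gives $\rho_1^j.$ Surviving each $\#$ except the first with probability $1/3$ gives $3^{-l},$ and surviving each letter with probability $1/2$ gives $2^{-\abs\sigma}.$

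The number $E_i$ is the probability that the experiment for $\rho_t$ fails in every unit of $B_i.$ This needs one flag, reused in each unit, and one bit recording whether it has ever survived. The number $F_i$ is obtained in the same way, ignoring the result for a unit that ends with $\mathtt c.$ Independent experiments give products of probabilities, negation gives complements, and a fair coin choosing between two experiments gives averages. Therefore each factor in \eqref{s0} and \eqref{s1} is the success probability of an experiment with an absolutely bounded number of bits. This experiment runs over two consecutive units, over two consecutive blocks, or over one $j$-word with $j\ge1.$

To obtain $s_0$ or $s_1,$ start an independent experiment of the appropriate kind at the beginning of each unit, each block, and each $j$-word with $j\ge1.$ Discard the unfinished experiment on blocks at each letter $\$,$ and the unfinished experiment on units at the end of the whole word. At most five experiments run at any time, so their bits can be reused. One more bit records whether all finished experiments have succeeded, and one more flag gives the factor $2^{-\abs\sigma}$ for $0$-words. The value of $j$ and the schedule, by which bits are started, updated, and read, are kept by the deterministic automaton.

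A test for $\lambda$ chooses between the tests for $s_0$ and $s_1$ by a fair coin and also runs the flag for $2^{-\abs\sigma}.$ A test for $\rho$ is the basic experiment in the first unit. The definition of $q_k$ is already a test with one bit, where the deterministic automaton keeps the current digit and the number of the current block modulo $K.$\qed

\end{document}
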